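# When can the correction step of the prediction-correction framework be switched?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Convex optimization; Prediction-correction framework; Variable metric; Dwell time; Convergence

**Abstract.** One prediction step for a linearly constrained convex program admits infinitely many convergent correction steps, each contractive in its own metric. We ask whether they can be alternated. Let the prediction be fixed, let the constraint matrix $A\in\mathbb R^{m\times n}$ have rank $m<n$, and let each correction from a finite family be kept for at least $N$ iterations. We prove that some $N$ guarantees convergence on all problems with a saddle point if and only if the metrics agree up to positive factors and quadratic forms in the constraint residual. Otherwise, for every $N$, a periodic schedule diverges exponentially on some strongly convex quadratic program. The worst-case growth exponent then has exact order $N^{-2}$ if the metrics are proportional on $\ker A\times\mathbb R^m$, and $N^{-1}$ if they are not. For uniformly admissible corrections, we also show that the usual summability condition on variable metrics is needed only on this subspace. The results are applied to the linearized augmented Lagrangian and Chambolle-Pock methods.

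## 1. Introduction

Consider the linearly constrained convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1}$$

where $\theta$ is closed, proper and convex and $\mathcal X\subseteq\mathbb R^n$ is closed and convex. Throughout, $A\in\mathbb R^{m\times n}$ is fixed and has rank $m$, with $1\le m<n$. A *problem* is any choice of $\theta$, $\mathcal X$ and $b$ for which (1) has a saddle point.

### 1.1. Related work

Bai and Rao [3] study the prediction

$$\begin{cases}\tilde x^k=\arg\min\limits_{x\in\mathcal X}\big\{\theta(x)-\langle\lambda^k,Ax\rangle+\frac\rho2\|x-x^k\|^2\big\},\\[2pt] \tilde\lambda^k=\lambda^k-\beta\big[A\tilde x^k-b+\alpha A(\tilde x^k-x^k)\big],\end{cases}\qquad Q=\begin{bmatrix}\rho I&A^\top\\ \alpha A&\frac1\beta I\end{bmatrix},\tag{2}$$

followed by a correction $w^{k+1}=w^k-\eta M(w^k-\tilde w^k)$ of $w=(x;\lambda)$. The iteration converges if the matrices

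$$H=QM^{-1}\quad\text{and}\quad G=Q^\top+Q-\eta M^\top HM\tag{3}$$

are symmetric positive definite. Following He and Yuan [10], they observe that these conditions leave infinitely many corrections for one prediction. Several corrections of a primal-dual prediction had already been proposed in [8].

Changing the correction during a run changes the metric $H$. Variable metric theory handles this through the condition $H_{k+1}\preceq(1+\xi_k)H_k$ with $\sum_k\xi_k<\infty$, or a close variant [6, 7]. Methods with learned metrics still rely on this theory [13]. For bounded, uniformly positive definite matrices, the condition implies $\sum_k\|H_{k+1}-H_k\|<\infty$, as one sees by taking traces. It therefore permits only finitely many switches within a finite family of metrics.

In control theory, finitely many exponentially stable linear systems remain stable under switching once each is kept for a long enough *dwell time* [12]. That time depends on the decay rates. For (1), there is no linear rate that is uniform in $\theta$, so this argument gives no problem-independent answer.

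### 1.2. Motivations and contributions

The parameter $\alpha$ in (2) suggests that metrics should be compared more coarsely. In [3, Sections 4.1 and 4.2], one algorithm is certified by a whole family of metrics, and changing $\alpha$ adds a multiple of $\|Ax-b\|^2$ to the squared distance to a solution. This leads to the following question: *Which corrections of one prediction can be alternated indefinitely, and is the freedom exposed by $\alpha$ the only freedom available?* We have not found this question treated in the literature. Our answers are as follows.

- For a finite family of corrections, a problem-independent dwell time exists if and only if the metrics agree up to positive factors and quadratic forms in $Ax-b$. In all other cases the worst-case growth exponent under dwell time $N$ has exact order $N^{-2}$ or $N^{-1}$, and we determine which (Theorem 4.1).
- For uniformly admissible corrections, only the variation of the metric on $\ker A\times\mathbb R^m$ has to be summable. The variation of the off-diagonal block may be merely square summable, and that of the remaining block need only be small (Theorem 3.1).
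- In the $N^{-2}$ case, an explicit shift of the iterate at each switch restores convergence for large $N$. In the $N^{-1}$ case, no shift that is linear in the residual does so (Proposition 5.3).

The counterexamples use parametric resonance [1, §25] and the slow-fast decoupling of singular perturbation theory [11]. Both tools are classical.

### 1.3. Notations

We write $\|w\|_H^2=w^\top Hw$ and denote the spectral radius by $\varrho(\cdot)$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. Put

$$E=[A,\ 0],\qquad Z=\ker E=\ker A\times\mathbb R^m .$$

Note that $\dim Z=n$. The orthogonal projectors onto $Z$ and $Z^\perp$ are $\Pi$ and $\Pi^\perp$.

## 2. Variational inequality reformulation

Let $\Omega=\mathcal X\times\mathbb R^m$ and $\mathcal J(w)=(-A^\top\lambda;\ Ax-b)$. The set $\Omega^*$ of saddle points consists of the $w^*\in\Omega$ such that

$$\theta(x)-\theta(x^*)+\langle w-w^*,\mathcal J(w^*)\rangle\ge0\qquad\forall w\in\Omega .$$

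Fix any matrix $Q$ with $Q+Q^\top\succ0$. The *prediction* of $w$ is the unique $\tilde w\in\Omega$ satisfying

$$\theta(x')-\theta(\tilde x)+\langle w'-\tilde w,\ \mathcal J(\tilde w)-Q(w-\tilde w)\rangle\ge0\qquad\forall w'\in\Omega .\tag{4}$$

This covers (2), and also the linearized augmented Lagrangian prediction of Section 5.1. We write $d(w)=w-\tilde w$.

A pair $(H,\eta)$ with $H\succ0$ and $\eta>0$ is an *admissible correction* if $G=Q^\top+Q-\eta Q^\top H^{-1}Q\succ0$. This is (3) with $M=H^{-1}Q$. The corresponding iteration is

$$\Phi(w)=w-\eta H^{-1}Qd(w).$$

Multiplying $H$ and $\eta$ by the same positive number changes neither $\Phi$ nor $G$.

Parts (i) and (ii) of the next lemma are standard; see [3, 9]. Part (iii) is where the equality constraint enters.

**Lemma 2.1.** *Let $(H,\eta)$ be admissible and let $d=d(w)$.*

*(i) If $w'=(x^*;\lambda')$, where $x^*$ solves (1) and $\lambda'$ is arbitrary, then*

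$$\|\Phi(w)-w'\|_H^2\le\|w-w'\|_H^2-\eta\|d\|_G^2-2\eta\big[\theta(\tilde x)-\theta(x^*)-\langle\lambda',A\tilde x-b\rangle\big].$$

*The bracket is nonnegative if $w'\in\Omega^*$.*

*(ii) $\|Qd(\Phi(w))\|_{H^{-1}}\le\|Qd\|_{H^{-1}}$.*

*(iii) $\|Ax-b\|\le(\|A\|+\|Q\|)\|d\|$.*

**Proof.** Expanding the square and using $w-w'=d+(\tilde w-w')$ gives

$$\|\Phi(w)-w'\|_H^2=\|w-w'\|_H^2-\eta\|d\|_G^2-2\eta\langle\tilde w-w',Qd\rangle .$$

By (4) and the identity $\langle\tilde w-w',\mathcal J(\tilde w)-\mathcal J(w')\rangle=0$, the last inner product is at least the bracket. This proves (i).

Adding (4) at two points $w_1,w_2$ gives $\langle\tilde w_1-\tilde w_2,Q(d(w_1)-d(w_2))\rangle\ge0$. The same expansion then shows that $\Phi$ is nonexpansive in the $H$-norm. Applying this to $w$ and $\Phi(w)$ proves (ii).

The multiplier is unconstrained in (4), so the last $m$ entries of $Qd$ equal $A\tilde x-b$. Since $Ax-b=Ed+(A\tilde x-b)$, (iii) follows. ∎

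**Definition 2.1.** Two metrics $H,H'\succ0$ are

- *compatible* if there is $c>0$ such that $z^\top Hz=c\,z^\top H'z$ for all $z\in Z$;
- *equivalent* if there are $c>0$ and a symmetric matrix $\Gamma$ such that $H-cH'=E^\top\Gamma E$, or equivalently $(H-cH')Z=\{0\}$.

Equivalent metrics are compatible. They satisfy

$$\|w-w^*\|_H^2=c\|w-w^*\|_{H'}^2+(Ax-b)^\top\Gamma(Ax-b).$$

The changes of metric produced by $\alpha$ in [3, Sections 4.1 and 4.2] have $c=1$ and $\Gamma$ a multiple of $I$.

## 3. A switched prediction-correction framework

A *schedule* consists of times $0=t_0<t_1<\cdots$ and admissible corrections $(H_j,\eta_j)$. Consecutive corrections may coincide. Stage $j$ has length $N_j=t_{j+1}-t_j$, and the schedule has *dwell time* $N$ if $N_j\ge N$ for all $j$.

> **Switched prediction-correction framework.** For $t_j\le k<t_{j+1}$:
>
> **Prediction Step:** Compute $\tilde w^k$ from $w^k$ by (4), and put $d^k=w^k-\tilde w^k$.
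>
> **Correction Step:** Set $w^{k+1}=w^k-\eta_jH_j^{-1}Qd^k$.

We call the corrections *uniformly admissible* if, for some positive constants,

$$\underline h I\preceq H_j\preceq\bar hI,\qquad \eta_j\ge\underline\eta,\qquad \eta_jG_j\succeq\sigma I\qquad\forall j.\tag{5}$$

This holds for every finite family. With $\Delta_j=H_{j+1}-H_j$, define

$$a_j=\|\Pi\Delta_j\Pi\|,\qquad a_j'=\|\Pi\Delta_j\Pi^\perp\|,\qquad a_j''=\|\Pi^\perp\Delta_j\Pi^\perp\|,\qquad S_j=\sum_{k=t_j}^{t_{j+1}-1}\|d^k\|^2 .$$

**Lemma 3.1.** *Under (5), there is $\kappa>0$, depending only on $A,Q,\underline h,\bar h,\sigma$, with the following property. Suppose that $a_j''\le\kappa N_j$, and put $\mu_j=a_j+(a_j')^2/(\kappa N_j)$. Then, for $w'$ as in Lemma 2.1(i) and $e=w^{t_{j+1}}-w'$,*

$$|e^\top\Delta_je|\le\mu_j\|e\|^2+\tfrac\sigma2S_j .\tag{6}$$

*Moreover, for $w^*\in\Omega^*$, the quantities $V_j=\|w^{t_j}-w^*\|_{H_j}^2$ satisfy*

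$$V_{j+1}\le(1+\mu_j/\underline h)V_j-\tfrac\sigma2S_j .\tag{7}$$

**Proof.** By Lemma 2.1(ii), every $k$ in stage $j$ satisfies

$$\|d^{t_{j+1}}\|^2\le(\bar h/\underline h)\|Q\|^2\|Q^{-1}\|^2\|d^k\|^2 .$$

Since $Ax^*=b$, we have $\|\Pi^\perp e\|=\|A^\top(AA^\top)^{-1}(Ax^{t_{j+1}}-b)\|$. Summing over the stage and using Lemma 2.1(iii) gives

$$N_j\|\Pi^\perp e\|^2\le K S_j,\tag{8}$$

where $K$ depends only on $A$, $Q$ and $\bar h/\underline h$. Take $\kappa=\sigma/(4K)$. By Young's inequality,

$$|e^\top\Delta_je|\le a_j\|e\|^2+2a_j'\|e\|\|\Pi^\perp e\|+a_j''\|\Pi^\perp e\|^2\le\mu_j\|e\|^2+2\kappa N_j\|\Pi^\perp e\|^2 .$$

Together with (8), this proves (6). For $w'=w^*$, Lemma 2.1(i) gives $\|e\|_{H_j}^2\le V_j-\sigma S_j$. Hence $V_{j+1}\le(1+\mu_j/\underline h)(V_j-\sigma S_j)+\frac\sigma2S_j$, which implies (7). ∎

Without any condition on $a_j''$, we still have

$$V_{j+1}\le(\bar h/\underline h)V_j,\qquad \|w^k-w^*\|_{H_j}^2\le V_j\quad(t_j\le k\le t_{j+1}).\tag{9}$$

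**Theorem 3.1.** *Assume (5) and*

$$\sum_ja_j<\infty,\qquad \sum_j\frac{(a_j')^2}{N_j}<\infty,\qquad a_j''\le\kappa N_j\ \text{ for all large }j.\tag{10}$$

*Then, for every problem and every starting point:*

- *$w^k$ converges to a saddle point, and $\sum_k\|d^k\|^2<\infty$;*
- *if $\bar x^t$ is the average of $\tilde x^0,\dots,\tilde x^t$, each weighted by the $\eta_j$ of its stage, then $|\theta(\bar x^t)-\theta(x^*)|+\|A\bar x^t-b\|=O(1/t)$.*

**Proof.** We have $\sum_j\mu_j<\infty$. By (7), $V_j$ converges for each $w^*\in\Omega^*$, and $\sum_jS_j<\infty$. Thus $d^k\to0$, and $\{w^k\}$ is bounded by (9). Passing to the limit in (4) shows that a cluster point $w^\infty$ of $\{w^{t_j}\}$ lies in $\Omega^*$. For $w^*=w^\infty$ the limit of $V_j$ is zero, so (9) gives $w^k\to w^\infty$.

Now sum Lemma 2.1(i) over $k\le t$, with $\|\lambda'-\lambda^*\|\le1$. The distances telescope within each stage. By (6), the jumps between stages have a finite sum, uniformly in $\lambda'$. Convexity gives

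$$\theta(\bar x^t)-\theta(x^*)-\langle\lambda',A\bar x^t-b\rangle\le O(1/t).$$

Maximizing over $\lambda'$ yields

$$\big[\theta(\bar x^t)-\theta(x^*)-\langle\lambda^*,A\bar x^t-b\rangle\big]+\|A\bar x^t-b\|\le O(1/t).$$

Both terms are nonnegative, and the claim follows. ∎

**Remark 3.1.** With $N_j=1$, the classical condition $\sum_j\|\Delta_j\|<\infty$ implies (10). The converse fails, since (10) does not even force $H_j$ to converge; see Proposition 5.2.

## 4. Divergent schedules and the classification

Take two admissible corrections $(H^{(i)},\eta^{(i)})$, $i=1,2$, and put

$$P_i=\eta^{(i)}(H^{(i)})^{-1},\qquad \mathcal B_i=P_iE^\top(EP_iE^\top)^{-1},\qquad \mathcal W_i=P_i-\mathcal B_iEP_i,$$

$$\mathcal C=(\mathcal B_1-\mathcal B_2)\,EQ^{-1}E^\top(\mathcal B_1-\mathcal B_2)^\top .$$

We have $E\mathcal B_i=I$, and the range of $\mathcal B_i$ is the $H^{(i)}$-orthogonal complement of $Z$. The symmetric matrix $\mathcal W_i$ has range $Z$, where it is the inverse of the compression of $P_i^{-1}$ to $Z$. Admissibility reads $Q^{-1}+Q^{-\top}\succ P_i$.

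For nonzero $u\in\ker A$ and nonzero $v\in\mathbb R^m$, define

$$L=\begin{bmatrix}u^\top&0\\0&v^\top\end{bmatrix},\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad W_i=L\mathcal W_iL^\top\succ0,\qquad C=L\mathcal CL^\top .$$

**Lemma 4.1.** *(i) If the two metrics are not compatible, then for some $u,v$ the matrices $W_1$ and $W_2$ are not proportional.*

*(ii) If they are compatible but not equivalent, then $W_1$ and $W_2$ are proportional for all $u,v$, and for some $u,v$ the matrix $C+C^\top$ is not a multiple of $W_1$.*

**Proof.** Let $S$ be symmetric, and suppose that $LSL^\top=c(u,v)W_1$ for all $u,v$. The first diagonal entry shows that $c$ does not depend on $v$, and the second that it does not depend on $u$. Every vector of $Z$ lies in the range of some $L^\top$. Hence $S$ and $c\mathcal W_1$ define the same quadratic form on $Z$. Taking $S=\mathcal W_2$ proves (i).

In (ii), $\mathcal W_1$ and $\mathcal W_2$ are proportional. Let $c$ be the compatibility constant. If $\mathcal B_1=\mathcal B_2$, then $(H^{(1)}-cH^{(2)})Z$ is orthogonal both to $Z$ and to the range of $\mathcal B_1$. These span $\mathbb R^{n+m}$, so the metrics would be equivalent. Thus $\mathcal B_1\ne\mathcal B_2$.

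The symmetric part of $EQ^{-1}E^\top$ is positive definite. Therefore $S=\mathcal C+\mathcal C^\top$ is nonzero, has range in $Z$, and has rank at most $m<\dim Z$. Its form on $Z$ cannot be a multiple of the definite form of $\mathcal W_1$, and the first paragraph completes the proof. ∎

For small $\varepsilon>0$, consider the test problem

$$\theta=0,\qquad b=0,\qquad \mathcal X=\ker A_\varepsilon,\qquad A_\varepsilon=A-\varepsilon vu^\top .\tag{11}$$

Both iterations are linear on this problem. The next lemma reduces them to a plane.

**Lemma 4.2.** *There are $2\times2$ matrices*

$$Y_i=I-\varepsilon W_iJ+O(\varepsilon^2),\qquad T_{12}=I+\varepsilon X_{12}+O(\varepsilon^2),\qquad T_{21}=I+\varepsilon X_{21}+O(\varepsilon^2),$$

*with $X_{12}+X_{21}=-CJ$, that have the following property. Fix $r\ge1$ and $0<c_1<c_2$. Let $\Psi$ be the map obtained on (11) by using corrections $2,1,\dots,2,1$ in $2r$ stages of lengths $n_1,\dots,n_{2r}\in[c_1/\varepsilon,c_2/\varepsilon]$. Then, as $\varepsilon\to0$,*

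$$\varrho(\Psi)\ge\varrho\big(Y_1^{n_{2r}}T_{12}Y_2^{n_{2r-1}}T_{21}\cdots Y_1^{n_2}T_{12}Y_2^{n_1}T_{21}\big)-o(\varepsilon).\tag{12}$$

**Proof.** *Step 1: a closed subsystem.* Let $E_\varepsilon=[A_\varepsilon,0]$, so that $\Omega=\ker E_\varepsilon$. On $\Omega$ we have $\mathcal J(\tilde w)=\varepsilon L^\top JL\tilde w-E_\varepsilon^\top\tilde\lambda$. With $\tilde y=L\tilde w$, condition (4) says that

$$E_\varepsilon\tilde w=0,\qquad Q(w-\tilde w)=\varepsilon L^\top J\tilde y+E_\varepsilon^\top\nu\quad\text{for some }\nu\in\mathbb R^m .$$

The matrix $\Xi=[L;E_\varepsilon]$ has full row rank. Put $(y;f)=\Xi w$, $R=\Xi Q^{-1}\Xi^\top$ and $\hat P=\Xi P_i\Xi^\top$, and partition these into blocks of sizes $2$ and $m$. One iteration with correction $i$ becomes

$$\binom yf=\binom{\tilde y}0+R\binom{\varepsilon J\tilde y}{\nu},\qquad \binom{y^+}{f^+}=\binom yf-\hat P\binom{\varepsilon J\tilde y}{\nu}.\tag{13}$$

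Since $R_{22}$ is invertible, the first equation determines $(\tilde y,\nu)$ for small $\varepsilon$, and $\tilde y=y+O(\varepsilon)y+O(1)f$. Thus (13) is a closed recursion. As $\Xi$ is onto, every eigenvalue of the map induced by $\Psi$ on $(y;f)$ is an eigenvalue of $\Psi$.

*Step 2: decoupling.* Let $B_i=\hat P_{12}\hat P_{22}^{-1}$ and $z_i=y-B_if$. Eliminating $\nu$ from (13) gives

$$z_i^+=z_i-\varepsilon(\hat P_{11}-B_i\hat P_{21})J\tilde y,\qquad f^+=F_if+\varepsilon(I-F_i)K_i\tilde y,$$

where

$$F_i=I-\hat P_{22}R_{22}^{-1},\qquad K_i=(R_{21}-R_{22}B_i^\top)J .$$

All coefficients are analytic in $\varepsilon$. At $\varepsilon=0$ we have $\hat P_{11}-B_i\hat P_{21}=W_i$, $B_i=L\mathcal B_i$ and $R_{22}=EQ^{-1}E^\top$. The inequality $R_{22}+R_{22}^\top\succ\hat P_{22}$ shows that $F_i$ is a strict contraction in the $\hat P_{22}^{-1}$-norm.

In the coordinates $(z_i;f)$, with $F_i$ and $K_i$ now evaluated at $\varepsilon=0$, the iteration matrix is

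$$\begin{bmatrix}I-\varepsilon W_iJ+O(\varepsilon^2)&O(\varepsilon)\\ \varepsilon(I-F_i)K_i+O(\varepsilon^2)&F_i+O(\varepsilon)\end{bmatrix}.$$

Because $I-F_i$ is invertible, the implicit function theorem gives two invariant graphs,

$$f=(\varepsilon K_i+O(\varepsilon^2))z_i\qquad\text{and}\qquad z_i=O(\varepsilon)f .$$

Take these graphs as coordinate subspaces, parametrized by $z_i$ and $f$ respectively. The iteration matrix becomes $\operatorname{diag}(Y_i,F_i+O(\varepsilon))$, with $Y_i$ as stated.

*Step 3: switching.* We have $z_2=z_1+(B_1-B_2)f$. Hence the passage from the decoupled coordinates of correction 1 to those of correction 2 is a bounded matrix with upper left block

$$T_{21}=I+\varepsilon(B_1-B_2)K_1+O(\varepsilon^2).$$

In the same way, $T_{12}=I+\varepsilon(B_2-B_1)K_2+O(\varepsilon^2)$. At $\varepsilon=0$,

$$X_{12}+X_{21}=(B_1-B_2)(K_1-K_2)=-(B_1-B_2)R_{22}(B_1-B_2)^\top J=-CJ .$$

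Over each stage, the power of $Y_i$ stays bounded and the power of the fast block is $O(q^{1/\varepsilon})$ for some $q<1$. Replace the fast blocks by zero. The resulting product is block triangular, and its only nonzero diagonal block is the matrix in (12). On bounded sets of matrices the spectral radius is Hölder continuous [4, Theorem VIII.1.5]. The replacement therefore changes it by an exponentially small amount, which proves (12). ∎

**Proposition 4.1.** *Suppose that the two metrics are not equivalent. There are $r\ge1$ and $c,c'>0$ such that, for all large $N$, the following holds. There exist*

- *a problem with $\mathcal X=\mathbb R^n$, $b=0$ and $\theta$ a positive definite quadratic form, and*
- *a periodic schedule with dwell time $N$, with $2r$ stages per period, and with period at most $c'N$,*

*whose period map $\Psi$ satisfies*

$$\varrho(\Psi)\ge\begin{cases}1+c&\text{if the metrics are not compatible},\\ 1+c/N&\text{if they are compatible}.\end{cases}$$

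**Proof.** Choose $u,v$ by Lemma 4.1 and put $\omega_i=\sqrt{\det W_i}$. We first work with problem (11).

*Case 1: incompatible metrics.* Take $r=1$, $\tau_i=\pi/(2\omega_i)$ and $\varepsilon=\min\{\tau_1,\tau_2\}/N$. Use correction $i$ for $\lceil\tau_i/\varepsilon\rceil\ge N$ iterations. Since $(W_iJ)^2=-\omega_i^2I$, we have $e^{-\tau_iW_iJ}=-W_iJ/\omega_i$. The product in (12) therefore tends to

$$\frac{W_1JW_2J}{\omega_1\omega_2}=-\frac{\omega_2}{\omega_1}W_1W_2^{-1}.$$

This matrix has determinant one, is diagonalizable with negative eigenvalues, and is not scalar. Its spectral radius exceeds one, as required.

*Case 2: compatible metrics.* Conjugate all $2\times2$ matrices by $W_1^{1/2}$. Since $W_2$ is a multiple of $W_1$, we obtain $Y_i=I-\varepsilon\omega_iJ+O(\varepsilon^2)$. Consequently,

$$Y_i^\ell=e^{-\varepsilon\ell\omega_iJ}\big(I+O(\varepsilon^2\ell)\big)\quad\text{for bounded }\varepsilon\ell .$$

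The matrix $X_{12}+X_{21}$ becomes

$$X=-\omega_1W_1^{-1/2}CW_1^{-1/2}J=\xi I+\zeta J+X_0,$$

where $X_0$ is symmetric and traceless. By Lemma 4.1(ii), $X_0\ne0$. The number $\xi$ is a positive multiple of $C_{21}-C_{12}$. Replacing $v$ by $-v$ reverses its sign, so we may assume that $\xi\ge0$.

Let $r$ be large and put $\varepsilon=1/(r^2N)$. In the next three displays, the $O(\cdot)$ constants are independent of $r$ and $N$. Two stages of length $N$ give

$$Y_1^NT_{12}Y_2^NT_{21}=e^{-(\omega_1+\omega_2)J/r^2}\big(I+\varepsilon X+O(\varepsilon/r^2)\big).$$

Take the $r$-th power. Moving the rotations to the left changes each of the $r$ terms $\varepsilon X$ by $O(\varepsilon/r)$. The terms of higher order contribute $O(\varepsilon^2r^2)=O(\varepsilon)$. The result is

$$e^{-(\omega_1+\omega_2)J/r}\big(I+\varepsilon rX+O(\varepsilon)\big).$$

Now prolong the last stage by $\ell$ iterations, where $\ell\ge0$ is an integer with $(\omega_1+\omega_2)/r+\varepsilon\ell\omega_1$ within $\varepsilon\omega_1$ of $\pi+\varepsilon r\zeta$. This completes a half turn and cancels the term $\zeta J$. The product in (12) becomes

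$$-\Big(I+\varepsilon r\big(\xi I+X_0+O(1/r)\big)\Big).$$

The matrix $\xi I+X_0$ has the eigenvalue $\xi+\|X_0\|$. Fix $r$ so large that the perturbed matrix has an eigenvalue with real part at least $\frac34\|X_0\|$. For large $N$, (12) then gives

$$\varrho(\Psi)\ge1+\tfrac12\varepsilon r\|X_0\|=1+\frac{\|X_0\|}{2rN}.$$

The period is $2rN+\ell=O(N)$.

*Passing to a strongly convex objective.* Keep the schedule, and replace (11) by

$$\theta(x)=\frac1{2s}\|A_\varepsilon x\|^2+\frac s2\|x\|^2,\qquad \mathcal X=\mathbb R^n,\qquad b=0 .$$

The unique saddle point is $0$. The prediction solves the linear system

$$Q(w-\tilde w)=\mathcal J(\tilde w)+(s\tilde x;0)+E_\varepsilon^\top\nu',\qquad E_\varepsilon\tilde w=s\nu' .$$

At $s=0$ this is the prediction for (11). The system is then nonsingular, because $Q+Q^\top\succ0$ and $E_\varepsilon$ has full row rank. Hence $\Psi$ is continuous at $s=0$, and the bounds persist for small $s>0$ after halving $c$. ∎

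For a finite family $\mathcal F$ of admissible corrections, define the worst-case growth exponent

$$\Lambda(N)=\sup\ \limsup_{k\to\infty}\frac1k\log\big(1+\|w^k\|\big).$$

The supremum is over all problems with matrix $A$, all starting points, and all schedules from $\mathcal F$ with dwell time $N$.

**Theorem 4.1.** *Let $A$ have rank $m<n$, let the prediction (4) be fixed, and let $\mathcal F$ be a finite family of admissible corrections.*

*(i) If the metrics are pairwise equivalent, there is $N_0$, independent of $\theta$, $\mathcal X$ and $b$, such that the conclusions of Theorem 3.1 hold for every schedule with dwell time $N_0$.*

*(ii) If they are pairwise compatible, but some pair is not equivalent, then $\Lambda(N)\asymp N^{-2}$.*

*(iii) If some pair is not compatible, then $\Lambda(N)\asymp N^{-1}$.*

*In cases (ii) and (iii), for every $N$, the lower bound is achieved by a periodic schedule on a strongly convex quadratic program.*

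**Proof.** In case (i), rescale the pairs $(H,\eta)$ so that all differences of metrics have the form $E^\top\Gamma E$. Then $a_j=a_j'=0$ and $a_j''$ is bounded. Thus (10) holds when $N_0$ is large.

At most $k/N$ stages are completed by time $k$, so (9) gives $\Lambda(N)=O(1/N)$ in all cases. In case (ii), rescale so that the metrics coincide on $Z$. Then $a_j=0$, while $a_j'$ and $a_j''$ are bounded. For large $N$, (7) gives $V_{j+1}\le(1+O(1/N))V_j$. Hence $\Lambda(N)=O(N^{-2})$.

For the lower bounds, apply Proposition 4.1 to an offending pair. From a suitable starting point, the iterates grow with exponent at least $\log\varrho(\Psi)/(c'N)$. This proves the bounds for large $N$. The finitely many smaller values of $N$ follow because $\Lambda$ is nonincreasing. ∎

We can also let the dwell time grow. Call a nondecreasing sequence of positive integers $\{n_j\}$ *uniformly safe* if one constant $K'$ gives

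$$\|w^k-w^*\|\le K'\|w^0-w^*\|$$

for all problems, all saddle points $w^*$, all $w^0$ and $k$, and all schedules from $\mathcal F$ with $N_j\ge n_j$.

**Corollary 4.1.** *In case (ii), if $\sum_j1/n_j<\infty$, then $\{n_j\}$ is uniformly safe and the iterates converge. If $n_j=o(j)$, it is not uniformly safe. In case (iii), no sequence is uniformly safe.*

**Proof.** The first claim follows from (7), (9) and Theorem 3.1. For the others, fix a large $j$. Use the schedule of Proposition 4.1 for the first $j$ stages, with $N$ the larger of $n_j$ and the threshold in that proposition. Some starting point is amplified by at least $\varrho(\Psi)^{\lfloor j/(2r)\rfloor}$. In either case this tends to infinity with $j$. ∎

**Remark 4.1.** The classification does not involve the relaxation factors or the distance between the metrics. Two inequivalent corrections can be made to diverge however close they are and however small the $\eta^{(i)}$ are. The divergent problem depends on $N$.

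## 5. Applications to some first-order methods

### 5.1. Application to the linearized augmented Lagrangian method

Let $\mathcal L_\beta$ be the augmented Lagrangian of (1), and let $D\succ0$. Consider

$$x^{k+1}=\arg\min_{x\in\mathcal X}\Big\{\mathcal L_\beta(x,\lambda^k)+\tfrac12\|x-x^k\|_D^2\Big\},\qquad \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b).\tag{14}$$

The step with $\gamma=1$ is the prediction (4) for $Q=\operatorname{diag}(D,\beta^{-1}I)$. Each $\gamma\in(0,2)$ defines an admissible correction, with

$$\eta=1,\qquad H=\operatorname{diag}\big(D,(\gamma\beta)^{-1}I\big),\qquad G=\operatorname{diag}\big(D,(2-\gamma)\beta^{-1}I\big).$$

**Proposition 5.1.** *Switching (14) between any two distinct dual stepsizes in $(0,2)$ has $\Lambda(N)\asymp N^{-1}$.*

**Proof.** The metrics agree on $\ker A\times\{0\}\neq\{0\}$ and differ on $\{0\}\times\mathbb R^m$. They are therefore not compatible, and Theorem 4.1(iii) applies. ∎

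### 5.2. Application to the Chambolle-Pock prediction

Take (2) with $\alpha=1$ and $\rho>\beta\|A\|^2$, so that $Q\succ0$. For $s\ge0$ and $t\in[0,1]$, put $\eta=1$ and

$$H(s,t)=\begin{bmatrix}\rho I+sA^\top A&tA^\top\\ tA&\frac1\beta I\end{bmatrix}.$$

We have $2H(s,t)\succ Q$, so these corrections are admissible. The choice $H(0,1)=Q$ is the Chambolle-Pock method [5]. The choice $H(0,0)$ gives the explicit correction

$$M=\begin{bmatrix}I&A^\top/\rho\\ \beta A&I\end{bmatrix}.$$

**Proposition 5.2.** *(i) For fixed $t$, switching among finitely many values of $s$ converges under a problem-independent dwell time.*

*(ii) Switching between two distinct values of $t$ has $\Lambda(N)\asymp N^{-2}$.*

*(iii) For fixed $s$, using $H(s,\tau_k)$ at iteration $k$ converges whenever $\tau_k\in[0,1]$ and $\sum_k(\tau_{k+1}-\tau_k)^2<\infty$.*

**Proof.** All these metrics coincide on $Z$, and two of them are equivalent exactly when they have the same $t$. Theorem 4.1 gives (i) and (ii). In (iii), (5) holds by compactness, and $N_k=1$, $a_k=a_k''=0$ and $a_k'=\|A\|\,|\tau_{k+1}-\tau_k|$. Theorem 3.1 applies. ∎

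For example, $\tau_k=\sin^2(k^{1/3})$ is allowed. The method then moves back and forth between the two corrections forever, and the metric has no limit.

### 5.3. Application to shifted restarts

One may also move the iterate at each switch, as is done for variable stepsizes in the relocated iterations of [2]. A *residual shift* replaces $w$ by $w+S(Ax-b)$, where the matrix $S$ depends only on the old and new corrections.

**Proposition 5.3.** *A finite family of admissible corrections admits residual shifts and a dwell time that guarantee convergence on all problems if and only if its metrics are pairwise compatible. In that case one can take $S=\mathcal B_{\rm new}-\mathcal B_{\rm old}$.*

**Proof.** Rescale compatible metrics so that they coincide on $Z$. At a switch, put $p=Ax-b$ and write $w-w^*=z+\mathcal B_{\rm old}\,p$ with $z\in Z$. The shifted point $w'$ satisfies $w'-w^*=z+\mathcal B_{\rm new}\,p$. Each decomposition is orthogonal in its own metric, so

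$$\|w'-w^*\|^2_{H_{\rm new}}=\|w-w^*\|^2_{H_{\rm old}}+O(\|p\|^2).$$

By (8), $\|p\|^2=O(S_j/N_j)$. For a large enough dwell time, (7) therefore holds with $\mu_j=0$, and convergence follows as in Theorem 3.1.

Conversely, on problem (11) we have $Ax=f+O(\varepsilon)y$. A residual shift thus acts on $(y;f)$ by a matrix of the form

$$\begin{bmatrix}I+O(\varepsilon)&O(1)\\O(\varepsilon)&O(1)\end{bmatrix}.$$

The matrices $T_{12}$ and $T_{21}$ remain $I+O(\varepsilon)$. This is all that Case 1 of Proposition 4.1 uses, so an incompatible pair still diverges for every dwell time. ∎

For the corrections $H(0,t)$ of Section 5.2, the shift is

$$\lambda\leftarrow\lambda+(t_{\rm old}-t_{\rm new})\,\beta(Ax-b).$$

## 6. Concluding remarks

For a fixed prediction, the effect of switching the correction is governed by how closely the metrics agree along $\ker A\times\mathbb R^m$. The residual terms exposed by the parameter $\alpha$ of Bai and Rao, extended to general quadratic forms and combined with rescaling, are exactly the changes of metric that a fixed dwell time can absorb.

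Three questions remain open.

- Corollary 4.1 does not decide growth rates between $n_j=o(j)$ and $\sum_j1/n_j<\infty$, such as $n_j=j$.
- We have not determined the smallest $N_0$ in Theorem 4.1(i), and we do not claim that $N_0=1$.
- Our counterexamples use nonseparable objectives. For separable problems, as in ADMM, the class of corrections that can be switched may be larger.
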